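# Learning Linear Symmetries in Labeled Data Down to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal symmetry which preserves every class of a labeled dataset commutes with every class covariance, and Hagemeyer proposed finding it by block diagonalizing the sample covariances together. We ask how much data this takes when the dimension $d$ is large, the number of labels $C$ is fixed, and the covariances are random apart from the symmetry. We attach to each label a number $\chi_c\ge1$ measuring how reproducible its sample eigenvectors are. A spectral algorithm finds an estimate correlated with the symmetry whenever $\sum_c(1-1/\chi_c)>1$, even if the sample covariances are singular. For nearly isotropic classes, no estimator succeeds when this sum is below $1$. If the population eigenvalues have variance $v$, the threshold is then $d/(v(\sqrt C-1))$ samples per label. For Wishart class covariances with fixed $v$, we locate the threshold within a factor $1+O(C^{-1/2})$.

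## 1 Introduction

The symmetries used in machine learning usually preserve labels: the mirror image of a cat is a cat. This gives one constraint for each label. If the symmetry is an orthogonal involution $A$, then every class covariance is block diagonal along the two eigenspaces of $A$. One covariance matrix admits exponentially many such splittings, but several generic ones should share only the true one. Sampling noise destroys the block structure, so the question is how much noise the labels can withstand.

Earlier work falls into a few groups.

1. Selecting eigenvectors. Hagemeyer [Hag22] builds $A$ by negating eigenvectors of the sample covariance. His error bound needs the noise to be smaller than every eigenvalue gap. For labeled data he suggests clustering the eigenvectors, and guesses that about four labels determine the splitting.
2. Computing common block decompositions, either exactly [MoM23] or under a small perturbation [MM11, CL20].
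3. Testing a given group [CB23], finding a subgroup of a known finite group [STJJ26], or recovering a group from exact orbits [MV24].
4. Finding two communities in a sparse random graph. Here the exact threshold is the Kesten–Stigum bound [Mas14, MNS15], and the Bethe Hessian attains it [SKZ14, DM26].

We show that the first problem has a threshold like that of the fourth, with the number of labels in the role of the degree. Suppose class $c$ has $n_c$ samples and its population eigenvalues have mean $1$ and variance $v_c$. For nearly isotropic classes, the symmetry can be learned when

$$\sum_c\Big(\frac{n_cv_c}{n_cv_c+d}\Big)^2>1,$$

and cannot be learned when the sum is less than $1$ (Theorems 1 and 3). The algorithm also handles general spectra with $n_c$ proportional to $d$, where Theorem 2 gives a partial converse. Two labels suffice for any fixed accuracy.

At these sample sizes the noise is comparable to the width of the whole population spectrum, so small-perturbation guarantees do not apply. The gap condition of [Hag22], for example, would need at least order $d^3/v$ samples. We know of no earlier threshold for this problem.

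## 2 Basic Definitions

All limits are as $d\to\infty$ with $C$ fixed. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $K$ for constants independent of $d$. A GOE matrix has density proportional to $\exp(-d\|G\|_F^2/4)$.

**Definition 1.** A **balanced involution** is a symmetric orthogonal matrix of trace zero. The **overlap** of an estimate $\hat A$ with a balanced involution $A$ is

$$q=\frac{\langle\hat A,A\rangle^2}{d\,\|\hat A\|_F^2}\in[0,1],$$

with $q=0$ if $\hat A=0$. We say $A$ is **learnable** if some estimator has $\liminf\mathbb Eq>0$.

The coordinate swaps and image flips used in [Hag22] are balanced involutions. We draw $A$ uniformly, take independent GOE matrices $G_c$, and put

$$S_c=(G_c+AG_cA)/\sqrt2.$$

Thus $S_c$ consists of independent GOE blocks on the two eigenspaces of $A$.

Class $c$ has law $\mathcal N(\mu_c,\Sigma_c)$, where $\Sigma_c$ commutes with $A$. The means are drawn independently from $\mathcal N(0,b^2(I+A))$ for a fixed $b\ge0$, so every class is $A$-invariant. We observe $n_c+1$ points from class $c$. The sample means $\hat\mu_c$ and sample covariances $\hat\Sigma_c$ are sufficient statistics, and are independent given the parameters. We can write

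$$\hat\Sigma_c=\Sigma_c^{1/2}W_c\Sigma_c^{1/2},\qquad W_c=Z_cZ_c^T/n_c,$$

with $Z_c$ a standard Gaussian $d\times n_c$ matrix. We consider two regimes, whose parameters are known to the estimator.

**Assumption 1 (proportional samples).** We have $n_c=\alpha_cd$ for fixed positive rationals $\alpha_c$, with $d$ running through the multiples of a suitable integer. Also $\|\Sigma_c-f_c(S_c)\|\to0$ in probability, where $f_c\ge0$ is continuous and has mean $1$ and variance $v_c>0$ under the semicircle law. We set $Y_c=\hat\Sigma_c$.

**Assumption 2 (nearly isotropic classes).** We have $n_c/d\to\infty$ and $\log n_c=o(d)$, and $n_cv_c/d$ has a finite positive limit. Also $\|(\Sigma_c-I)/\sqrt{v_c}-S_c\|\to0$ in probability. We set $Y_c=(\hat\Sigma_c-I)/\sqrt{v_c+d/n_c}$.

In both cases define

$$\kappa_c=\lim n_cv_c/d,\qquad\theta_c=\kappa_c/(1+\kappa_c).$$

Two orthogonally invariant symmetric matrices can be coupled to share their eigenvectors in sorted order. Their distance then tends to zero if both spectra, including the extreme eigenvalues, converge to the same law with connected support. We call this coupling **sorting**. It shows that Assumption 1 includes covariances with independent nonsingular Wishart or inverse Wishart blocks.

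**Definition 2.** Let $(\lambda_i,u_i)$ be the eigenpairs of $Y_c$. Let $\pi_c$ be the weak limit in probability of

$$\frac1d\sum_{i,j}(u_i^TAu_j)^2\,\delta_{(\lambda_i,\lambda_j)},$$

which exists by Section 4.1, and let $\rho_c$ be its marginal. The **reproducibility** of label $c$ is

$$\chi_c=\int\Big(\frac{d\pi_c}{d\rho_c^{\otimes2}}\Big)^2d\rho_c^{\otimes2}\in[1,\infty],$$

taken to be infinite if there is no density. We put $\Lambda=\sum_c(1-1/\chi_c)$.

## 3 Impossibility Below the Threshold

### 3.1 Two Random Involutions

We use the second moment method, as is done for block models in [BMNN16]. For balanced involutions $A,A'$, write $p_k=\operatorname{Tr}(AA')^k$. The constant in the next lemma comes from eigenvalue repulsion, as in the computation of the Hagedorn temperature of a matrix model [Sun00].

**Lemma 1.** *Suppose that, given $A$, the data have density $L_A$ with respect to a fixed law with expectation $\mathbb E_0$. Suppose that for a fixed $r\in(0,1)$, uniformly in $A,A'$,*

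$$\log\mathbb E_0[L_AL_{A'}]\le\sum_{k\ge1}\frac{r^kp_k^2}{4k}+o(d^2).$$

*Then every estimator satisfies $\mathbb P(q\ge\varepsilon)\le\exp(-(1-r)\varepsilon^2d^2/8+o(d^2))$.*

*Proof.* For independent uniform $A,A'$, the eigenvalues of $AA'$ are $e^{\pm it_j}$ for $1\le j\le d/2$, where $t_j/2$ are the principal angles between the two positive eigenspaces. By the matrix beta law [Mui82, §3.3], the $t_j\in[0,\pi]$ have density proportional to

$$\prod_{i<j}|2\cos t_i-2\cos t_j|.$$

The logarithm of each factor has mean zero under the uniform law. By Jensen's inequality, the normalizing constant relative to that law is at least $1$.

Put $z=1-1/d$. Since $|1-e^{it}|\le z^{-1/2}|1-ze^{it}|$, we have

$$|2\cos t-2\cos t'|=|1-e^{i(t+t')}|\,|1-e^{i(t-t')}|\le z^{-1}\exp\Big(-\sum_k\frac{2z^k}k\cos kt\cos kt'\Big).$$

Multiply over pairs and use $p_k=2\sum_j\cos kt_j$. The density is then at most $\exp(-\sum_kz^kp_k^2/(4k)+O(d\log d))$. For large $d$ we have $z>r$, so

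$$\mathbb E_0\iint L_AL_{A'}\,e^{(z-r)p_1^2/4}\,dA\,dA'\le e^{o(d^2)}.\tag{1}$$

Fix the data and any randomness of the estimator, and normalize $\|\hat A\|_F=1$. Let $\eta$ be the measure $L_A\mathbf 1\{q\ge\varepsilon\}\,dA$, with total mass $|\eta|$. For $A,A'$ drawn independently from $\eta/|\eta|$,

$$\mathbb Ep_1^2=\|\mathbb E\,A\otimes A\|_F^2\ge\big(\mathbb E\langle\hat A,A\rangle^2\big)^2\ge\varepsilon^2d^2.$$

By Jensen's inequality, the double integral in (1) is at least $|\eta|^2e^{(z-r)\varepsilon^2d^2/4}$. The result follows from $\mathbb P(q\ge\varepsilon)=\mathbb E_0|\eta|\le(\mathbb E_0|\eta|^2)^{1/2}$. ∎

We need two standard facts. First, let $F,F'$ be symmetric with norm less than $1$, and let $L,L'$ be the densities of $\mathcal N(0,I+F)$ and $\mathcal N(0,I+F')$ relative to $\mathcal N(0,I)$. Then

$$\log\mathbb E_0[LL']=-\tfrac12\log\det(I-FF')=\sum_k\frac{\operatorname{Tr}(FF')^k}{2k}.\tag{2}$$

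Second, every event $E$ satisfies

$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{3}$$

So to show that $A$ is not learnable, it is enough to verify Lemma 1 for a model within divergence $o(d^2)$ of ours. We may first condition on any event of probability $1-o(1)$.

### 3.2 Nearly Isotropic Classes

**Theorem 1.** *Under Assumption 2, if $\sum_c\theta_c^2<1$, then $q\to0$ in probability for every estimator.*

*Proof.* First suppose we observe $\sqrt{\kappa_c}S_c+G_c^*$, with independent GOE matrices $G_c^*$. Let $\mathcal A$ be the map $X\mapsto AXA$ on symmetric matrices. Given $A$, observation $c$ is Gaussian with covariance proportional to $I+\theta_c\mathcal A$. Since $\operatorname{Tr}(\mathcal A\mathcal A')^k=(p_k^2+p_{2k})/2$, equation (2) gives

$$\log\mathbb E_0[L_AL_{A'}]=\sum_k\frac{p_k^2+p_{2k}}{4k}\sum_c\theta_c^{2k}.$$

As $|p_{2k}|\le d$, Lemma 1 applies with $r=\sum_c\theta_c^2$.

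It remains to compare this model with the samples. Drop the index $c$ and put $\tilde W=\sqrt{n/d}\,(W-I)$. This has the same second moments as $G^*$, so $\mathrm{KL}(\tilde W\|G^*)$ is the difference of their entropies (compare [BG18]).

Bartlett's decomposition writes $ZZ^T=TT^T$, where $T$ is lower triangular with independent entries, standard normal below the diagonal, and $T_{ii}^2\sim\chi^2_{n-i+1}$. The Jacobian is $2^d\prod_iT_{ii}^{d-i+1}$. Each $T_{ii}$ has entropy $O(1)$, and $\mathbb E\log T_{ii}=\frac12\log n+O(d/n)$. Hence $\sqrt d\,\tilde W$ has entropy

$$\tfrac12\tbinom d2\log(2\pi e)+O(d+d^3/n).$$

The entropy of $\sqrt d\,G^*$ has the same main term, with error $O(d)$. Therefore $\mathrm{KL}(\tilde W\|G^*)=o(d^2)$.

Now write

$$\sqrt{n/d}\,(\hat\Sigma-I)=\sqrt\kappa\,S+D+\Sigma^{1/2}\tilde W\Sigma^{1/2}.$$

Condition on an event for the population parameters, of probability $1-o(1)$, on which $\|D\|$ and $\|\Sigma-I\|$ are uniformly $o(1)$. Replacing $\tilde W$ by $D+\Sigma^{1/2}\tilde W\Sigma^{1/2}$ changes its entropy by $\frac{d+1}2\log\det\Sigma=o(d^2)$. It changes $\frac d4\mathbb E\|\cdot\|_F^2$ by $o(d^2)$. So the divergence from $G^*$ remains $o(d^2)$.

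Finally, replacing $\hat\mu$ by an independent $\mathcal N(0,I)$ vector costs $O(d\log n)=o(d^2)$. The chain rule for divergence and (3) finish the proof. ∎

### 3.3 Wishart Classes

The next result allows classes which are far from isotropic.

**Theorem 2.** *Under Assumption 1, let $\Sigma_c$ have independent blocks $M_{c,\pm}M_{c,\pm}^T/h_c$, where $M_{c,\pm}$ is a standard Gaussian $(d/2)\times h_c$ matrix and $v_c=d/(2h_c)\le1$ is fixed. If every $\kappa_c<1/4$ and*

$$\sum_c\Big(\frac{\kappa_c}{1-4\kappa_c}\Big)^2\le1,$$

*then $q\to0$ in probability for every estimator.*

*Proof.* Drop the index $c$, so that $\kappa=n/(2h)$. We have $\hat\Sigma=XX^T/n$, where the components of $X$ in the two eigenspaces are $M_\pm Z_\pm/\sqrt h$, with $Z_\pm$ standard Gaussian of size $h\times n$. Given $Z_\pm$, their rows are independent with covariance $J_\pm=Z_\pm^TZ_\pm/h$. Put

$$J=(J_++J_-)/2,\qquad B=J^{-1/2}J_+J^{-1/2}-I.$$

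Then $B$ is independent of $J$, with density proportional to $\det(I-B^2)^{(h-n-1)/2}$ [Mui82, §3.3]. Its spectrum, including the extreme eigenvalues, converges to a symmetric law with variance $\kappa$ and edges $\pm2\sqrt{\kappa(1-\kappa)}$ [Wac80, Joh08].

Let $\beta=2\sqrt\kappa<1$. Condition on the event that $\|B\|\le\beta$ and that the spectral distribution of $B$ is within $o(1)$ of its limit, with a tolerance chosen so that this event has probability $1-o(1)$.

Since $\mathbb E\log\det\Sigma=O(d)$, replacing $\hat\mu$ by pure noise costs divergence $O(d\log d)$. The matrix $J$ is independent of $(A,XJ^{-1/2})$. We may therefore take the observation to be $XJ^{-1/2}$, which given $A,B$ is Gaussian with covariance $I+A\otimes B$. By (2), this label contributes the factor $\mathbb E_{B,B'}e^F$ to the second moment, where

$$F=\sum_k\frac{p_k}{2k}\operatorname{Tr}(BB')^k.$$

Fix $B'$. At the cost of a factor $1+o(1)$, condition $B$ only on the convex set $\|B\|\le\beta$. The matrices $B,B'$ are asymptotically free and centered, so $\mathbb E_B\operatorname{Tr}(BB')^k=o(n)$ for each $k$, uniformly in $B'$. These traces are bounded by $n\beta^{2k}$, so $\mathbb E_BF=o(d^2)$.

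As a function of $B$, the Lipschitz constant of $F$ is at most $\frac12\|B'\|_F\sum_k|p_k|\beta^{2k-2}$, and $\|B'\|_F^2=(\kappa+o(1))n$. The negative log density of $B$ has Hessian at least $h-n-1$. Concentration for strongly log-concave measures, followed by Cauchy–Schwarz, gives for $\beta^4<r<1$

$$\begin{aligned}\log\mathbb E_Be^F&\le\frac{\kappa^2}{4(1-2\kappa)}\Big(\sum_k|p_k|\beta^{2k-2}\Big)^2+o(d^2)\\&\le\frac{\kappa^2}{(1-2\kappa)\,r\,(1-16\kappa^2/r)^2}\sum_k\frac{r^kp_k^2}{4k}+o(d^2).\end{aligned}$$

At $r=1$ the prefactor is strictly less than $\kappa^2/(1-4\kappa)^2$, because $(1-2\kappa)(1+4\kappa)^2>1$. So for some $r<1$ the prefactors of all the labels sum to at most $1$. Apply Lemma 1 and (3). ∎

## 4 Symmetries in the Limit

We now build the estimator, under either assumption. We first work at $d=\infty$, and return to finite dimensions in Section 5.

### 4.1 The Free Model

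Under Assumption 2, the spectrum of $\tilde W_c$ and its edges converge to those of the semicircle law [BY88, DS01]. Sorting gives

$$\|Y_c-\sqrt{\theta_c}S_c-\sqrt{1-\theta_c}\,G_c^*\|\to0.\tag{4}$$

Independent orthogonally invariant matrices are asymptotically free [CS06]. So $A$, $G_c$, and $W_c$ (respectively $G_c^*$) converge jointly in moments, in probability, to free variables $a,g_c,w_c$ in a von Neumann algebra with faithful trace $\tau$.

Write $x'=axa$, $s_c=(g_c+g_c')/\sqrt2$ and $\sigma_c=f_c(s_c)$. In the two regimes, the limit of $Y_c$ is

$$y_c=\sigma_c^{1/2}w_c\sigma_c^{1/2}\qquad\text{or}\qquad y_c=\sqrt{\theta_c}s_c+\sqrt{1-\theta_c}\,w_c.$$

Thus $\pi_c$ exists, and $\int\varphi\otimes\psi\,d\pi_c=\tau(\varphi(y_c)\psi(y_c'))$. Fix a compact interval $\Omega$ which contains the spectra of all $y_c$, and those of all $Y_c$ with probability $1-o(1)$.

The variables $g_c,g_c',w_c,w_c'$ are all free. Indeed, after cancelling $a^2$, an alternating product of centered functions of them is an alternating product of centered functions of $a,g_c,w_c$. This has two consequences.

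- The algebras $\mathcal B_c$ generated by the pairs $(y_c,y_c')$ are free.
- The pair $(y_c,y_c')$ is also the limit of two independent sample covariances from the same class. So $\pi_c$ is the eigenvector overlap law studied in [BBP18], which explains the name reproducibility.

**Proposition 1.** *We always have $\chi_c\ge1+\theta_c^2$. Under Assumption 2, or under Assumption 1 with inverse Wishart blocks, $\chi_c=1/(1-\theta_c^2)$. In these cases $\Lambda=\sum_c\theta_c^2$.*

*Proof.* Drop $c$. Under Assumption 1, $y$ and $y'$ have variance $v+1/\alpha$ and covariance $v$. Their correlation is therefore $\theta$ in both regimes, and Bessel's inequality gives the first claim.

For the second, it suffices to show that the orthonormal polynomials $P_k$ of $\rho$ satisfy $\tau(P_j(y)P_k(y'))=\delta_{jk}\theta^k$. Under Assumption 2 this is the Wick formula for semicircular variables.

In the inverse Wishart case we argue as [DKS08] does for scalar conjugate priors. Write $E_x$ for conditional expectation onto the functions of $x$. Freeness of $\sigma,w,w'$ gives

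$$\tau(\varphi(y)\psi(y'))=\tau(\varphi(y)\,E_yE_\sigma\psi(y)).$$

If $x\ge0$ and $u$ are free and $\tau(u)=1$, the free moment-cumulant formula shows that $E_x(x^{1/2}ux^{1/2})^k$ is a monic polynomial of degree $k$ in $x$. This applies to $E_\sigma y^k$. In particular $\rho$ has infinite support, since the law of $\sigma$ does.

The pair $(\sigma,y)$ is also the limit of $(\Sigma,\hat\Sigma)$ when $\Sigma$ is a full inverse Wishart matrix with scale $(d/v)I$ and $d/v+d+1$ degrees of freedom. Its posterior is inverse Wishart with mean $\theta\hat\Sigma+(1-\theta)I$. Hence we can write $\sigma=x^{1/2}ux^{1/2}$, where $x=\theta y+1-\theta$ and $u$ is free from $y$ with trace $1$. So $E_y\sigma^k$ has degree $k$ and leading coefficient $\theta^k$.

The self-adjoint operator $E_yE_\sigma$ on $L^2(\rho)$ therefore preserves degrees, and sends $P_k$ to $\theta^kP_k$. ∎

### 4.2 Weighting Pairs of Eigenvectors

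The mass of $A$ is spread over many pairs of sample eigenvectors, so we give each pair a weight.

**Definition 3.** For symmetric real polynomials $\phi_c$ in two variables, put

$$m_c=\int\phi_c\,d\pi_c,\qquad e_c=\int\phi_c^2\,d\rho_c^{\otimes2},\qquad V_c=\int(\phi_c-m_c)^2\,d\pi_c.$$

The family is **admissible** if $\phi_c>-1$ on $\Omega^2$, each $\phi_c$ has $\rho_c$-mean zero in each variable, $m_c\ge0$, and

$$\sum_c\frac{e_c}{1+e_c}<1=\sum_c\frac{m_c}{1+m_c}.\tag{5}$$

**Lemma 2.** *If $\Lambda>1$, an admissible family exists.*

*Proof.* Partition $\Omega$ into finitely many intervals $I_i$ of positive $\rho_c$-mass. Let $\Phi_c$ equal $\pi_c(I_i\times I_j)/(\rho_c(I_i)\rho_c(I_j))$ on $I_i\times I_j$. Then $\Phi_c-1$ is symmetric, centered in each variable, and at least $-1$. Its values of $m_c$ and $e_c$ coincide; call this value $x_c$. By martingale convergence, $x_c\to\chi_c-1$ as the partition is refined. Choose partitions with $\sum_cx_c/(1+x_c)>1$.

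Pick $z\in(0,1)$ with $\sum_czx_c/(1+zx_c)=1$. The functions $z(\Phi_c-1)$ have $m_c=zx_c$ and $e_c=z^2x_c$. They satisfy (5) and are at least $-z$.

Take $\phi_c=0$ when $x_c=0$. Otherwise, replace the indicators of the intervals by a continuous partition of unity converging to them pointwise. This keeps the lower bound, changes $m_c$ and $e_c$ arbitrarily little, and creates a uniformly small centering error. Approximate uniformly by symmetric polynomials and recenter. A common rescaling by a factor near $1$ restores the equality in (5). ∎

Fix an admissible family, and define

$$H=1-\sum_c\frac{\phi_c}{1+\phi_c}.\tag{6}$$

Here $\phi_c$ acts on $d\times d$ matrices, its two variables being left and right multiplication by $Y_c$. In the eigenbasis of $Y_c$, it multiplies entry $(i,j)$ by $\phi_c(\lambda_i,\lambda_j)$. This operator is our counterpart of the Bethe Hessian of [SKZ14].

The same formula defines two limiting operators. Left and right multiplication by $y_c$ on $L^2(\tau)$ give $H_\infty$, which describes how $H$ acts on $A$. The variables $y_c\otimes1$ and $1\otimes y_c$ give $H_\otimes$, which describes the bulk of the spectrum of $H$. We will show that $0$ is an eigenvalue of the first but lies outside the spectrum of the second.

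Call a sequence of labels **alternating** if consecutive labels differ. We will use that

$$\sum_{c_1,\dots,c_k\text{ alternating}}e_{c_1}\cdots e_{c_k}\quad\text{decays geometrically in }k.\tag{7}$$

To see this, discard labels with $e_c=0$. By (5), the nonnegative matrix $(e_c\mathbf 1_{c\ne\tilde c})_{c,\tilde c}$ strictly decreases every entry of the positive vector $(e_c/(1+e_c))_c$. Its spectral radius is therefore less than $1$.

### 4.3 A Gap in the Bulk

**Proposition 2.** *The operator $H_\otimes$ is invertible.*

*Proof.* Call the nonconstant orthonormal polynomials in $y_c$ of degree at most $\deg\phi_c$ the *letters* with label $c$. A *reduced word* is a product of letters with alternating labels. We claim that for any operators $\beta_w$ indexed by the reduced words of length $k$,

$$\Big\|\sum_w\beta_w\otimes w\Big\|\le K(k+1)\Big(\sum_w\|\beta_w\|^2\Big)^{1/2}.\tag{8}$$

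This is a form of Haagerup's inequality [Haa79, RX06], and we recall the argument.

Work on the $L^2$ space generated by the free variables $y_c$. Let $\Pi_c$ project onto the span of the alternating centered products which begin with label $c$. A letter $u$ with label $c$ equals $\ell(u)+\ell(u)^*+\Pi_cu\Pi_c$, where $\ell(u)=\Pi_cu(1-\Pi_c)$. The $\Pi_c$ are mutually orthogonal. So when a reduced word is expanded, only $2k+1$ patterns survive: some factors $\ell$, then at most one factor $\Pi_cu\Pi_c$, then some factors $\ell^*$.

The products of $\ell$'s along distinct reduced words of a given length are contractions with orthogonal ranges. Each pattern thus contributes a row contraction, times a block matrix, times a column contraction. The norm of a block matrix is at most the square root of the sum of the squared norms of its blocks. Cauchy–Schwarz over the finitely many middle letters gives (8).

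Since $\phi_c$ is centered, it is a combination of tensor products of two letters, with squared coefficients summing to $e_c$. Apply (8) in both tensor factors and use (7). It follows that the series

$$N_c=\sum_{k\ge1}\ \sum_{\substack{c_1,\dots,c_k\text{ alternating}\\c_1=c}}\phi_{c_1}\cdots\phi_{c_k}$$

converges in norm. With $N_0=1+\sum_cN_c$, we have $N_c=\phi_c(N_0-N_c)$. Hence $N_c=\phi_c(1+\phi_c)^{-1}N_0$, and so $H_\otimes N_0=1$. A self-adjoint operator with a right inverse is invertible. ∎

### 4.4 A Null Vector from the Symmetry

Put

$$\Gamma=\Big(1-\sum_c\frac{e_c}{1+e_c}\Big)^{-1}\sum_c\frac{V_c}{(1+m_c)^2(1+e_c)},\qquad\omega=\frac1{1+\Gamma}.\tag{9}$$

**Proposition 3.** *The projection of $a$ onto $\ker H_\infty$ has squared norm at least $\omega$.*

*Proof.* For $x\in L^2(\tau)$, we have $\varphi(y_c)\,xa\,\psi(y_c)=\varphi(y_c)\,x\,\psi(y_c')\,a$. Therefore

$$\eta_c=\frac{(\phi_c-m_c)a}{1+m_c}$$

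is a trace-zero element of $\mathcal B_c$ times $a$. Its squared norm is $V_c/(1+m_c)^2$.

For alternating labels, $\phi_{c_1}\cdots\phi_{c_{k-1}}\eta_{c_k}$ is a sum of products of centered elements, times $a$. The factors come from $\mathcal B_{c_1},\dots,\mathcal B_{c_k},\dots,\mathcal B_{c_1}$, in that order. Since the $\mathcal B_c$ are free, these vectors are orthogonal to one another and to $a$, and their squared norms are $e_{c_1}\cdots e_{c_{k-1}}\|\eta_{c_k}\|^2$. By (7), the sum $\zeta_c$ of those with $c_1=c$ converges. It satisfies

$$\zeta_c=\eta_c+\phi_c\sum_{\tilde c\ne c}\zeta_{\tilde c},\qquad\|\zeta_c\|^2=\|\eta_c\|^2+e_c\sum_{\tilde c\ne c}\|\zeta_{\tilde c}\|^2.$$

Solving the second system gives $\sum_c\|\zeta_c\|^2=\Gamma$.

Let $\xi_c=\frac{m_c}{1+m_c}a+\zeta_c$ and $\xi=\sum_c\xi_c$. The equality in (5) gives $\xi=a+\sum_c\zeta_c$, and

$$\phi_c(\xi-\xi_c)=\frac{\phi_ca}{1+m_c}+\zeta_c-\eta_c=\xi_c.$$

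Thus $\xi_c=\phi_c(1+\phi_c)^{-1}\xi$, and $H_\infty\xi=0$. Finally, $\langle\xi,a\rangle=1$ and $\|\xi\|^2=1+\Gamma$. ∎

## 5 Symmetries in Finite Dimensions

### 5.1 Counting Outliers

Convergence of moments shows only that $H$ has $o(d^2)$ eigenvalues near zero, which is too many to locate $A$. Strong convergence theorems for independent tensor factors do not apply directly, since $H$ uses the same matrices on both sides. We compare the two situations by the polynomial method of [CGTV24].

A **Ginibre matrix** is an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries.

**Lemma 3.** *Let $X_c$ be symmetric block matrices with a fixed number of blocks, each a fixed polynomial in independent Ginibre matrices and their transposes. Let $x_c$ be their limits. Let $Q$ be a fixed self-adjoint polynomial in $X_c\otimes I$ and $I\otimes X_c$, and let $Q_\otimes$ be the same polynomial in $x_c\otimes1$ and $1\otimes x_c$. On any compact interval disjoint from the spectrum of $Q_\otimes$, the expected number of eigenvalues of $Q$ is $O(1)$.*

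*Proof.* Choose a smooth $\varphi:\mathbb R\to[0,1]$ which equals $1$ on the interval and has compact support disjoint from the spectrum of $Q_\otimes$. With $\operatorname{tr}$ denoting normalized trace, we must show $\mathbb E\operatorname{tr}\varphi(Q)=O(N^{-2})$. Let $\bar Q$ be obtained from $Q$ by using independent copies in the second tensor factor.

*Independent factors.* Let $U$ be a tuple of independent Haar orthogonal $N\times N$ matrices, and $u$ a tuple of free Haar unitaries. By [CGV24, Theorem 1.5], we have $\|P(U)\|\le(1+o_P(1))\|P(u)\|$ for any sequence of $*$-polynomials of fixed degree with matrix coefficients of size $O(N)$; see also [BC23]. Apply this conditionally on an independent tuple $\bar U$. Exactness of the reduced free group $C^*$-algebra lets us then pass to the limit in $\bar U$, as in [HT05, §9]. So, for fixed $P$ with matrix coefficients,

$$\|P(U\otimes I,I\otimes\bar U)\|\le\|P(u\otimes1,1\otimes u)\|+o_P(1).$$

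By polar decomposition and sorting, a Ginibre matrix is within $o_P(1)$ in norm of $U_1\psi(U_2+U_2^T)$, for a fixed continuous $\psi$. The same bound therefore holds for Ginibre matrices and their limits.

Choose a polynomial $P$ with $|P|\le1/4$ on the spectrum of $Q_\otimes$ and $P\ge3/4$ on the support of $\varphi$. Then $\|P(\bar Q)\|\le1/4+o_P(1)$. This norm is $O(1)$-Lipschitz on the set where all the Ginibre matrices have norm at most $3$, whose complement has exponentially small probability. Gaussian concentration, applied to a Lipschitz extension, shows that $\|P(\bar Q)\|\ge3/4$ has exponentially small probability. Hence $\mathbb E\operatorname{tr}\varphi(\bar Q)$ is exponentially small.

*Comparison.* Gaussian norm tails let us fix $R$ such that $\mathbb E(2\|Q\|/R)^N\le1$ for every $N$, and likewise for $\bar Q$. The Chebyshev polynomials satisfy $|T_j(t)|\le\max(1,|2t|^j)$. So

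$$\Delta_j(1/N)=\mathbb E\operatorname{tr}T_j(Q/R)-\mathbb E\operatorname{tr}T_j(\bar Q/R)$$

has absolute value at most $4$ when $N\ge j$.

This difference is a linear combination of covariances between normalized traces of words. By Wick's formula, $\Delta_j$ is a polynomial of degree at most $D=Kj$, for an integer $K\ge1$. By the Gaussian Poincaré inequality each covariance is $O(N^{-2})$, so $\Delta_j(0)=\Delta_j'(0)=0$.

For $j\ge1$ let $M=2D^2$. On $[0,1/M]$, Markov's polynomial inequality gives $\sup|\Delta_j'|\le M^2\sup|\Delta_j|$. Every point of this interval is within $1/(2M^2)$ of some $1/N$ with $N\ge M$. Hence $\sup|\Delta_j|\le8$ and $\sup|\Delta_j''|\le8M^4$. It follows that

$$|\Delta_j(1/N)|\le4M^4/N^2=O(j^8/N^2)$$

for $N\ge M$. The same bound is immediate for $j\le N<M$.

Expand $\varphi$ on $[-R,R]$ in the polynomials $T_j(\cdot/R)$, and truncate at $j\le N/2$. The coefficients decay faster than any power of $j$, so the truncation error on $[-R,R]$ is $O(N^{-2})$. The event $\|Q\|>R$ contributes $O(2^{-N/2})$ by the choice of $R$, and similarly for $\bar Q$. Summing the bounds on $\Delta_j$ gives $\mathbb E\operatorname{tr}\varphi(Q)-\mathbb E\operatorname{tr}\varphi(\bar Q)=O(N^{-2})$. ∎

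### 5.2 The Algorithm

Fix an admissible family, and fix $\gamma>0$ such that $H_\otimes$ has no spectrum in $[-4\gamma,4\gamma]$. Neither choice depends on $d$.

1. Form the operator $H$ of (6) on symmetric matrices.
2. Let $\mathcal E$ be the span of its eigenvectors with eigenvalue in $[-\gamma,\gamma]$, and let $\Pi$ be the projection onto $\mathcal E$.
3. If $b>0$, return $\hat A=\Pi(b^{-2}\hat\mu_1\hat\mu_1^T-I)$. If $b=0$, return a uniformly random unit vector of $\mathcal E$.

If some $Y_c$ has spectrum outside $\Omega$, or if $\mathcal E=0$, return $0$. The main cost is diagonalizing a matrix of size $O(d^2)$, which takes polynomial time.

**Theorem 3.** *Under either assumption, if $\Lambda>1$, then $A$ is learnable in polynomial time. More precisely, for any admissible family and the constant $\omega>0$ of (9),*

$$\dim\mathcal E=O_P(1),\qquad\|\Pi A\|_F^2/d\ge\omega-o_P(1).$$

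*If $b>0$, then $\|\hat A-\Pi A\|_F=O_P(1)$, and so $q\ge\omega-o_P(1)$.*

*Proof.* Work in an eigenbasis of $A$. Under Assumption 1, approximate $\sqrt{f_c}$ uniformly on $[-3,3]$ by a polynomial, and cut $S_c$ and $Z_c$ into square blocks of a common size. Under Assumption 2, use (4). In both cases, with probability $1-o(1)$, the $Y_c$ are within any prescribed distance of matrices $X_c$ as in Lemma 3. Also approximate $\phi_c/(1+\phi_c)$ uniformly by polynomials on a neighborhood of $\Omega^2$.

We obtain $Q$ with $\|H_\otimes-Q_\otimes\|<\gamma$, and with $\|H-Q\|<\gamma$ with probability $1-o(1)$. By Weyl's inequalities, $\dim\mathcal E$ is then at most the number of eigenvalues of $Q$ in $[-2\gamma,2\gamma]$. Lemma 3 shows that this is $O_P(1)$.

By joint convergence of $(A,Y_1,\dots,Y_C)$, the spectral measure of $H$ at $A/\sqrt d$ converges weakly in probability to that of $H_\infty$ at $a$. By Proposition 3, the limit gives the open interval $(-\gamma,\gamma)$ mass at least $\omega$. This proves the bound on $\|\Pi A\|_F$.

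If $b=0$, the conditional mean of $q$ is $\|\Pi A\|_F^2/(d\dim\mathcal E)$, so $\liminf\mathbb Eq>0$.

If $b>0$, condition on $A$ and on all population and sample covariances. Then $\hat\mu_1/b$ is a centered Gaussian vector with covariance $I+A+\Sigma_1/(b^2(n_1+1))$. On the event that $\|\Sigma_1\|$ is bounded, the component of $b^{-2}\hat\mu_1\hat\mu_1^T-I-A$ along any unit vector of $\mathcal E$ has mean $O(\sqrt d/n_1)$ and variance $O(1)$. Summing over an orthonormal basis of $\mathcal E$ gives $\|\hat A-\Pi A\|_F=O_P(1)$. ∎

Combining Proposition 1 with the three theorems gives the following.

**Corollary 1.** *Under Assumption 2, $A$ is learnable in polynomial time if $\Lambda=\sum_c\theta_c^2>1$, and is not learnable if $\Lambda<1$. For classes with a common value $\kappa=\lim nv/d$:*

1. *Under Assumption 2, one label never suffices, and for $C\ge2$ the threshold is $\kappa=1/(\sqrt C-1)$.*
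2. *For inverse Wishart blocks with any fixed $v$ and $C\ge2$, $A$ is learnable when $\kappa>1/(\sqrt C-1)$.*
3. *For Wishart blocks with fixed $v\le1$ and $C\ge3$, $A$ is learnable when $\kappa>1/(\sqrt{C-1}-1)$, and is not learnable when $\kappa\le1/(\sqrt C+4)$.*

Two labels and $O(d/v)$ samples also give any fixed accuracy.

**Corollary 2.** *Let $C\ge2$ and $b>0$. Under Assumption 1, fix $f_1,f_2$ and suppose the laws of $\sigma_1,\sigma_2$ have no atoms. In either regime, for every $\varepsilon>0$, we can achieve $q\ge1-\varepsilon-o_P(1)$ once $\kappa_1,\kappa_2$ are large enough.*

*Proof.* As $\kappa_c\to\infty$, both $y_c$ and $y_c'$ approach $\sigma_c$ (respectively $s_c$) in norm. So $\pi_c$ converges to an atomless law on the diagonal. Let $F$ be the distribution function of its marginal. For $c=1,2$ take

$$\phi_c(x,\tilde x)=\tfrac23\cos t+\tfrac13\cos2t,\qquad t=2\pi(F(x)-F(\tilde x)),$$

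and take $\phi_c=0$ for the other labels. For the limiting law, these two weights are centered and at least $-1/2$, with $m_c=1$, $e_c=5/18$ and $V_c=0$. Thus (5) holds and $\Gamma=0$. For large $\kappa_c$, approximating, recentering and rescaling as in Lemma 2 gives an admissible family with arbitrarily small $\Gamma$. ∎

In this case the matrix sign of $\hat A$ is an involution with squared Frobenius error $O(\varepsilon d)$, because it is a nearest involution to every positive multiple of $\hat A$.

### 5.3 Comparison with Selecting Eigenvectors

The ranking and clustering methods of [Hag22] return a matrix which is diagonal in the eigenbasis of the total sample covariance. At our sample sizes, no rule of this kind can succeed.

**Proposition 4.** *Under Assumption 2, suppose all classes have the same $n$ and $v$. Every estimate which is diagonal in an orthonormal eigenbasis of the total sample covariance has $q\to0$ in probability, however large $\kappa$ is.*

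*Proof.* After shifting and scaling, the total covariance is $C^{-1/2}\sum_cY_c$ plus a matrix of rank at most $C$. The latter changes resolvents by bounded rank, so it does not affect the limit in Definition 2. That limit comes from two semicircular variables with correlation $\theta<1$. As in Proposition 1 it has a density, and so it gives the diagonal mass zero. By Cauchy–Schwarz, $q\le\frac1d\sum_i(u_i^TAu_i)^2$. This tends to zero by the portmanteau theorem, since the diagonal is closed. ∎

## 6 Further Directions

### 6.1 Sharpness for General Spectra

We have proved that $\Lambda=1$ is the exact threshold only under Assumption 2, and we have not treated equality. Under Assumption 1, our converse covers Wishart blocks and matches the algorithm only as the number of labels grows. We do not know whether some estimator can succeed with $\Lambda<1$ in that regime.

### 6.2 Unknown Spectra

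Our weights depend on $\pi_c$. Since $\pi_c$ also describes two independent samples from one class, it should be possible to estimate suitable weights by splitting the data.

### 6.3 Larger Groups

For a larger symmetry group, the class covariances have a larger commutant. It is natural to ask whether the small eigenvalues of $H$ then detect all of it.
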